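# Saturation by architecture: The exact convergence rate of penalized analytic deep priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analytic deep prior solves an inverse problem $Ax\sim y^\delta$ by learning the operator $B$ inside a Tikhonov functional. Dittmer, Kluth, Maass and Otero Baguer proved that it is order optimal for every degree of smoothness if $B$ is forced to share the singular functions of $A$. We determine how much of this survives when that constraint is replaced by a penalty on the size of $B-A$. With the squared operator norm, or any other squared unitarily invariant norm, the method reaches the rate $\delta^{3/4}$. This improves the known rate $\delta^{1/2}$ and passes the limit $\delta^{2/3}$ of Tikhonov regularization. The main result is a matching lower bound. No monotone unitarily invariant penalty achieves $o(\delta^{3/4})$, for any compact operator of infinite rank and any nonzero solution. This holds even if the penalty and all parameters are chosen with knowledge of the solution.

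## 1 Introduction

A deep image prior [8] reconstructs an unknown $x^\dagger$ from one measurement $y^\delta$, with $\|y^\delta-Ax^\dagger\|\le\delta$, by fitting the weights of an untrained network. Dittmer, Kluth, Maass and Otero Baguer [2] made this idea accessible to regularization theory. They chose an unrolled proximal gradient network whose weights are given by an operator $B$. For infinite depth and the quadratic regularizer, its output is
$$x(B)=\arg\min_x \tfrac12\|Bx-y^\delta\|^2+\tfrac\alpha2\|x\|^2=(B^*B+\alpha I)^{-1}B^*y^\delta .$$
Their *analytic deep prior* (ADP) minimizes
$$F(B)=\tfrac12\|Ax(B)-y^\delta\|^2 .$$

The main theorem of [2] gives the optimal rate $\delta^{\nu/(\nu+1)}$ on every source space $X_\nu=\mathcal R((A^*A)^{\nu/2})$, whereas Tikhonov regularization is optimal only for $\nu\le2$. However, that theorem requires $B$ to have the same singular functions as $A$. The networks in the experiments of [2] have no such restriction. They merely start at $B=A$.

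We ask how far the theorem extends if $B$ is controlled only through the size of $E=B-A$, that is, for the problem
$$\min_{E\in\mathcal L(X,Y)}\ F(A+E)+\Phi(E). \tag{1.1}$$
It extends exactly to $\nu=3$:

1. For norm penalties, (1.1) is order optimal up to $\nu=3$, where the rate is $\delta^{3/4}$.
2. No penalty that depends monotonically on the singular values of $E$ improves on $\delta^{3/4}$, however smooth the solution is.

Section 2 reviews earlier work. Section 3 defines the class of penalties and derives optimality conditions shared by all its members. Section 4 states the two bounds and illustrates them for the integration operator. The proofs are in the appendices.

## 2 Analytic deep priors and related research

### 2.1 Known convergence results

In [2, Theorems 4.1 and 4.2] only the singular values of $B$ are optimized. The outcome is the *Soft TSVD*, the spectral method with filter $\min\{1,\sigma/(2\sqrt\alpha)\}$. For unrestricted $B$, an advantage over Tikhonov regularization is observed numerically in [2], but it is established only when the solution and the noise lie along a single singular pair.

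The closest work to ours is by Arndt [1]. He showed that minimizing $F$ over all $B$ is equivalent to Ivanov regularization, and hence to Tikhonov regularization with a data-dependent parameter. To model early stopping he introduced ADP-$\beta$, which is (1.1) with a multiple of $\|E\|^2$ as penalty. In the quadratic case, his Theorem 3.12 gives the error $O(\delta^{1/2})$ for $x^\dagger\in X_1$ and $\alpha\sim\delta$. We know of no better published rate and no published lower bound for ADP-$\beta$. Salehi, Bubba and Korolev [7] developed algorithms for a variant with a Sobolev penalty on the kernel of $B$.

Both [1] and [7] point out that the existence of minimizers of ADP-$\beta$ does not follow from the direct method. We therefore state our results for minimizing sequences. A minimizer is the special case of a constant sequence.

### 2.2 Saturation and backward errors

For a compact operator of infinite rank, the worst-case error of Tikhonov regularization is $o(\delta^{2/3})$ only if $x^\dagger=0$, whatever the parameter choice; see Groetsch [4] and [3, Proposition 5.3]. From that argument we borrow the idea of placing the noise on one singular function. The remainder of it relies on an explicit filter, which (1.1) does not provide.

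The description of a least squares solution through a low-rank perturbation of the operator, used in Lemma 3.1, is familiar from backward error analysis [9]. A related construction appears in [1, Lemma 3.1].

## 3 Basis-free penalties and optimality conditions

Throughout, $X,Y$ are real Hilbert spaces and $A:X\to Y$ is compact and of infinite rank. Its singular system satisfies $Au_n=\sigma_nv_n$ with $\sigma_n\downarrow0$. We write $y$ for $y^\delta$ and $ab^*$ for the map $z\mapsto\langle b,z\rangle a$. A contraction is a linear operator of norm at most one.

### 3.1 The class of penalties

**Definition 3.1.** A functional $\Phi:\mathcal L(X,Y)\to[0,\infty]$ with $\Phi(0)=0$ is *basis-free* if $\Phi(UEV)\le\Phi(E)$ for all $E$ and all contractions $U$ on $Y$ and $V$ on $X$.

**Remark 3.1.** The class contains all nondecreasing functions, vanishing at zero, of the operator norm, of a Schatten norm or quasi-norm, or of the rank. This includes hard constraints on these quantities. The class is closed under sums, and no convexity or continuity is required. Its extreme members are $\Phi=0$, which gives the unrestricted ADP, and the indicator of $\{0\}$, which gives Tikhonov regularization.

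### 3.2 Elimination of the operator

We have $x=x(B)$ if and only if there is a $w\in Y$ with
$$B^*w=x,\qquad Bx+\alpha w=y. \tag{3.1}$$
To any pair $(x,w)$ we attach
$$d=y-Ax,\qquad e=x-A^*w,\qquad f=d-\alpha w,\qquad \gamma=\langle f,w\rangle .$$

**Lemma 3.1.** *For $B=A+E$, condition (3.1) is equivalent to $Ex=f$ and $E^*w=e$. It implies $\gamma=\langle e,x\rangle$, or equivalently*
$$\langle y,w\rangle=\|x\|^2+\alpha\|w\|^2. \tag{3.2}$$
*Conversely, if $(x,w)$ satisfies (3.2) and $\gamma\neq0$, then $x=x(A+fe^*/\gamma)$.*

### 3.3 Conditions that do not involve the penalty

We call $E$ *irreducible* if $F(A+E)\le F(A+UEV)$ for all contractions $U,V$ that are a multiple of the identity plus an operator of finite rank. If $\Phi$ is basis-free, every minimizer of (1.1) is irreducible.

For $B=A+E$ and $(x,w)$ as in (3.1), put
$$p=(B^*B+\alpha I)^{-1}A^*d,\qquad s=Bp,\qquad \tau=\langle p,x\rangle=\langle s,w\rangle,\qquad m=\langle Ap,w\rangle .$$
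These definitions give
$$A^*d=A^*s+E^*s+\alpha p,\qquad Ap=s-Ep. \tag{3.3}$$

**Lemma 3.2.** *If $E$ is irreducible, then*
$$\|x\|^2A^*(d-s)=\alpha\langle Ax,w\rangle p-\alpha\tau A^*w+\langle s,d\rangle x, \tag{3.4}$$
$$\alpha\|w\|^2Ap=\alpha m\,w+\langle d,w\rangle s-\tau d. \tag{3.5}$$
*Moreover:*

*(i) For $a\perp w$ we have $\langle s,a\rangle\langle d,a\rangle\le0$ and*
$$\gamma^2|\langle s,a\rangle|\le\big(\alpha\|w\|^2(\tau-m)-\tau\gamma\big)\,|\langle d,a\rangle| .$$

*(ii) For $a\perp x$ and $\gamma\ne0$ we have $\langle p,a\rangle=\kappa\langle e,a\rangle$ for some $\kappa$ with*
$$0\le\alpha\gamma^2\kappa\le\alpha\tau(\|x\|^2+\gamma)-\|x\|^2\langle s,d\rangle .$$

Neither $E$ nor $\Phi$ occurs explicitly in these relations. This allows us to treat all penalties at once.

## 4 Deep priors and saturation

### 4.1 Beyond the Tikhonov rate

Let $N:\mathcal L(X,Y)\to[0,\infty]$ satisfy $N(E)\ge\|E\|$, with equality for operators of rank at most one. Every normalized unitarily invariant norm has this property.

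**Theorem 4.1.** *Let $2\le\nu\le3$ and $0\ne x^\dagger\in X_\nu$. Choose*
$$\Phi=\tfrac\beta2N^2,\qquad \alpha\asymp\delta^{1/(\nu+1)},\qquad \beta\asymp\alpha^2 .$$
*There is a constant $C$ such that, for all small $\delta$ and all data with $\|y^\delta-Ax^\dagger\|\le\delta$, every $E$ whose value in (1.1) is within $\delta^2$ of the infimum satisfies*
$$\|x(A+E)-x^\dagger\|\le C\delta^{\nu/(\nu+1)} .$$

**Remark 4.1.** For every nonzero $x^\dagger\in X_\nu$ with $\nu>2$, ADP-$\beta$ thus has a better worst-case rate than Tikhonov regularization with any parameter choice. For $\nu<2$ it inherits order optimality from Tikhonov regularization, since a sufficiently large $\beta$ forces $B$ arbitrarily close to $A$.

### 4.2 The lower bound

For a sequence $(E^\ell)$ we write
$$\operatorname{err}(E^\ell)=\liminf_{\ell\to\infty}\|x(A+E^\ell)-x^\dagger\| .$$
For the penalties of Theorem 4.1, every minimizing sequence is bounded.

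**Theorem 4.2.** *Let $x^\dagger\ne0$. There are $c>0$, noise levels $\delta_j\to0$ and data with $\|y^{\delta_j}-Ax^\dagger\|\le\delta_j$ such that the following holds for every $j$, every $\alpha>0$ and every basis-free $\Phi$.*

*(a) If $x^\dagger\in X_3$, every bounded minimizing sequence of (1.1) satisfies*
$$\operatorname{err}(E^\ell)\ge c\,\delta_j^{3/4}. \tag{4.1}$$

*(b) For arbitrary $x^\dagger\neq0$, if (1.1) has a bounded minimizing sequence, then it has one that satisfies (4.1). The same is true for minimizers.*

**Remark 4.2.** The data are fixed before $\alpha$ and $\Phi$. The bound therefore covers a posteriori rules, learned penalties, and choices that use $x^\dagger$ itself.

The theorem rests on a finer estimate, which identifies the noise that the method cannot suppress. It uses the assumption
$$x^\dagger=A^*Az\neq0\ \text{ for some } z\in X,\qquad \sup_n\sigma_n^{-3}|\langle x^\dagger,u_n\rangle|<\infty. \tag{4.2}$$
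Every nonzero $x^\dagger\in X_3$ satisfies (4.2).

**Proposition 4.1.** *Assume (4.2). There are $c>0$ and $n_0$, depending only on $A$ and $x^\dagger$, with the following property. Let $n\ge n_0$, $\alpha>0$,*
$$0<\delta\le\sigma_n^3\min\{1,\ \alpha+\sigma_n^2/\alpha\},\qquad y^\delta=Ax^\dagger+\delta v_n .$$
*Then, for every basis-free $\Phi$, every bounded minimizing sequence satisfies $\operatorname{err}(E^\ell)\ge c\,\delta/\sigma_n$.*

Since $\alpha+\sigma_n^2/\alpha\ge2\sigma_n$, the level $\delta=\sigma_n^4$ is admissible for all $\alpha$ once $\sigma_n\le 1$. This is the origin of the exponent $3/4$. The proposition also determines the right size of $\alpha$.

**Corollary 4.1.** *Assume (4.2) and $\inf_n\sigma_{n+1}/\sigma_n>0$. There is a $c>0$ such that for all small $\delta$ and all $\alpha>0$ there are data of noise level $\delta$ for which*
$$\operatorname{err}(E^\ell)\ge c\min\Big\{\delta^{2/3},\ \max\{\alpha^{1/3}\delta^{2/3},\ \alpha^{-1/5}\delta^{4/5}\}\Big\}$$
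*for every basis-free $\Phi$ and every bounded minimizing sequence. In particular, an a priori choice $\alpha(\delta)$ can give the rate $O(\delta^{3/4})$ only if $\alpha\asymp\delta^{1/4}$.*

Thus a fixed $\alpha$ cannot pass $\delta^{2/3}$, and neither can the choices $\alpha\sim\delta$ of [1] or $\alpha\sim\delta^{2/3}$ of Tikhonov regularization. Table 1 summarizes the rates.

| Method | Control of $B$ | Order optimal for | Saturation rate |
|---|---|---|---|
| Tikhonov | $B=A$ | $\nu\le2$ | $\delta^{2/3}$ |
| ADP-$\beta$ | norm of $B-A$ | $\nu\le3$ | $\delta^{3/4}$ |
| Best basis-free ADP | any basis-free $\Phi$ | $\nu\le3$ | $\delta^{3/4}$ |
| Soft TSVD [2] | singular functions of $A$ | all $\nu$ | none |

*Table 1. The two middle rows follow from Theorems 4.1 and 4.2.*

### 4.3 Example

Consider the test problem of [2], the integration operator on $L^2([0,1])$, for which $\sigma_n=((n-\frac12)\pi)^{-1}$. Take $x^\dagger=u_1$ and
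$$y^\delta=\sigma_1v_1+\delta v_n,\qquad \delta=\sigma_n^4 .$$
The Soft TSVD with $2\sqrt\alpha=\sigma_1$ has error exactly $\delta/\sigma_1$. For large $n$, every basis-free ADP has error at least $c\,\delta^{3/4}$, and ADP-$\beta$ attains this order. So the gap already appears when the noise in the one-dimensional example of [2] is moved to a second singular function.

## 5 Summary and conclusion

Learning the operator under a norm penalty gains one order of smoothness over Tikhonov regularization, and no basis-free penalty gains more. The unlimited order optimality in [2] therefore depends on the spectral information built into its constraint.

Our results concern the quadratic regularizer and the minimization problem (1.1). They do not cover individual gradient iterates, or Sobolev penalties on the kernel of $B$, which are not basis-free.

## Appendix I: From minimizing sequences to irreducible operators

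We show that Proposition 4.1 follows once the bound
$$\|x(A+E)-x^\dagger\|\ge c\,\delta/\sigma_n \tag{I.1}$$
is known for irreducible $E$ in arbitrary Hilbert spaces. The tool is the standard ultrapower construction [5].

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Let $\tilde X\supset X$ be the Hilbert space of bounded sequences in $X$, with inner product $\lim_{\mathcal U}\langle a^\ell,b^\ell\rangle$, modulo null elements. Define $\tilde Y$ likewise. A bounded sequence of operators acts termwise, and the norm of the resulting operator is the $\mathcal U$-limit of the norms.

By compactness, the extension $\tilde A$ maps $(a^\ell)$ to $A$ applied to the weak $\mathcal U$-limit of $(a^\ell)$. Hence $\tilde A=A\oplus0$. It has the same singular system as $A$, and (4.2) remains true. Let $\tilde F$ be the corresponding functional.

Let $(E^\ell)$ be a bounded minimizing sequence. Passing to a subsequence, we may assume that its errors converge to $\operatorname{err}(E^\ell)$. Since $\Phi$ is basis-free,
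$$F(A+E^\ell)\le F(A+UE^\ell V)+o(1) \tag{I.2}$$
uniformly over all contractions $U,V$. Let $\tilde E$ be the operator induced by $(E^\ell)$. The normal equations hold termwise, so $x(\tilde A+\tilde E)$ is the class of $(x(A+E^\ell))$. Its distance from $x^\dagger$ is $\operatorname{err}(E^\ell)$.

A contraction $\tilde U=\lambda I+\sum_{i\le r}a_ib_i^*$ is induced by the operators $U^\ell=\lambda I+\sum_{i\le r}a_i^\ell(b_i^\ell)^*$, and $\lim_{\mathcal U}\|U^\ell\|\le1$. Dividing $U^\ell$ by $\max\{1,\|U^\ell\|\}$ gives contractions that still induce $\tilde U$. The same applies to $\tilde V$. Taking the limit in (I.2) shows that $\tilde E$ is irreducible for $\tilde F$. Now (I.1) for the fixed operator $\tilde A$ gives the proposition.

## Appendix II: Proofs

### Proof of Lemma 3.1

The first claim is a rearrangement of (3.1). It gives $\gamma=\langle Ex,w\rangle=\langle e,x\rangle$, and expanding $\langle f,w\rangle=\langle e,x\rangle$ gives (3.2). Conversely, if $\langle f,w\rangle=\langle e,x\rangle=\gamma\neq0$, then $E=fe^*/\gamma$ satisfies $Ex=f$ and $E^*w=e$. $\square$

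### Proof of Lemma 3.2

Differentiating the normal equation in the direction $H$ gives
$$(B^*B+\alpha I)\,\partial x(B)H=\alpha H^*w-B^*Hx,$$
and therefore
$$\partial F(B)H=\langle Hx,s\rangle-\alpha\langle Hp,w\rangle .$$

Let $K$ have finite rank and satisfy $K+K^*\le0$. For $r\ge0$, the operator $\exp(rK)$ is a contraction [6, Section 1.4] and differs from $I$ by an operator of finite rank. Irreducibility gives $\partial F(B)(EK)\ge0$ for such $K$ on $X$, and $\partial F(B)(KE)\ge0$ for such $K$ on $Y$. Taking $K=\pm(a{a'}^*-a'a^*)$ and $K=-aa^*$ shows that the bilinear forms
$$T(a,a')=\alpha\langle e,a\rangle\langle p,a'\rangle-\langle E^*s,a\rangle\langle x,a'\rangle\quad\text{on }X,$$
$$T'(a,a')=\alpha\langle w,a\rangle\langle Ep,a'\rangle-\langle s,a\rangle\langle f,a'\rangle\quad\text{on }Y$$
are symmetric and positive semidefinite.

The identities $T(\cdot,x)=T(x,\cdot)$ and $T'(w,\cdot)=T'(\cdot,w)$ read
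$$\|x\|^2E^*s=\alpha\tau e-\alpha\gamma p+\langle s,f\rangle x,$$
$$\alpha\|w\|^2Ep=\tau f+\alpha(\tau-m)w-\gamma s .$$
Insert them into (3.3), and use $\langle s,f\rangle=\langle s,d\rangle-\alpha\tau$ and
$$\gamma=\|x\|^2-\langle Ax,w\rangle=\langle d,w\rangle-\alpha\|w\|^2 .$$
This yields (3.4) and (3.5).

For $a\perp w$ we have
$$T'(a,a)=-\langle s,a\rangle\langle d,a\rangle,\quad T'(a,w)=-\gamma\langle s,a\rangle,\quad T'(w,w)=\alpha\|w\|^2(\tau-m)-\tau\gamma .$$
Positivity and the Cauchy–Schwarz inequality for $T'$ give (i).

For $a\perp x$ we have
$$T(a,a)=\alpha\langle e,a\rangle\langle p,a\rangle,\quad T(x,a)=\alpha\gamma\langle p,a\rangle,\quad T(x,x)=\alpha\tau(\|x\|^2+\gamma)-\|x\|^2\langle s,d\rangle .$$
If $\langle p,a\rangle=0$, take $\kappa=0$. Otherwise the Cauchy–Schwarz inequality for $T$ gives (ii) with $\kappa=\langle p,a\rangle/\langle e,a\rangle$. $\square$

### Proof of Theorem 4.1

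Implicit constants depend only on $A$, $x^\dagger$, $\nu$ and the constants in the parameter choice. Note that $\alpha^4\lesssim\delta\lesssim\alpha^3$. We construct a competitor of rank one and expand the objective around it.

*Step 1: the competitor.* Write $x_n^\dagger=\langle x^\dagger,u_n\rangle$ and let all sums run over $\sigma_n\ge\alpha$. Put
$$x^\circ=\sum x_n^\dagger u_n,\qquad w^\circ=\sum\sigma_n^{-1}x_n^\dagger v_n .$$
Both norms are $\asymp1$ for small $\delta$. Define
$$R=\frac{\|w^\circ\|^2}{\|x^\circ\|^2},\qquad k=\frac{\alpha\beta}{\|x^\circ\|^2},\qquad \mu_0=\alpha^2R,$$
$$\bar x=\sum(1-k\sigma_n^{-2})x_n^\dagger u_n,\qquad \zeta_0=(A^*A+\mu_0I)^{-1}\bar x .$$
In these sums $k\sigma_n^{-2}\lesssim\alpha$. The source condition gives
$$\|\bar x-x^\dagger\|\lesssim\alpha^\nu,\qquad \bar d:=y-A\bar x=kw^\circ+O(\delta),\qquad \bar x=A^*\big(w^\circ+O(\alpha)\big). \tag{II.1}$$
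In particular $\|\bar d\|\lesssim\alpha^3$.

Using $\mu_0\sigma/(\sigma^2+\mu_0)\le\sqrt{\mu_0}$ and $\sum\sigma_n^{-6}|x_n^\dagger|^2\lesssim\alpha^{2\nu-6}$, we also obtain
$$\|\zeta_0\|\lesssim1,\qquad A\zeta_0=w^\circ+O(\alpha),\qquad |\langle\zeta_0,h\rangle|\lesssim\delta\alpha^{-4}\|Ah\|\quad(h\in X). \tag{II.2}$$

Set $\zeta=\theta\zeta_0$ and $\bar w=A\zeta$. Since $\langle y,A\zeta_0\rangle=\|\bar x\|^2+O(\alpha^2)$, condition (3.2) for $(\bar x,\bar w)$ is the quadratic equation
$$\theta\,(1+O(\alpha^2))=1+\alpha\theta^2(R+O(\alpha)).$$
We take its root $\theta=1+\alpha R+O(\alpha^2)$ and put $\lambda=2(\theta-1)>0$. Then
$$\bar e=\bar x-A^*\bar w=-\tfrac\lambda2\bar x+\mu_0\zeta .$$
It follows that
$$\bar\varepsilon^2:=\frac{\|\bar e\|^2}{\|\bar w\|^2}=\alpha^2R+O(\alpha^3),\qquad \mu:=\lambda\alpha-\bar\varepsilon^2=\mu_0+O(\alpha^3).$$

Moreover $|\bar\gamma|\asymp\alpha$. Decomposing $\bar f=\bar d-\alpha\bar w$ along $\bar w$ gives $\|\bar f\|^2\le\bar\gamma^2/\|\bar w\|^2+\|\bar d\|^2$. By Lemma 3.1, the operator $\bar E=\bar f\bar e^*/\bar\gamma$ satisfies
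$$x(A+\bar E)=\bar x,\qquad N(\bar E)^2\le\bar\varepsilon^2+O(\alpha^6).$$

*Step 2: rough bounds.* Let $E$ be as in the theorem, with associated pair $(x,w)$. Since $\beta\alpha^6\lesssim\delta^2$, comparison with $\bar E$ gives
$$\|d\|^2+\beta N(E)^2\le\|\bar d\|^2+\beta\bar\varepsilon^2+O(\delta^2)\lesssim\alpha^4. \tag{II.3}$$
Hence $\|d\|\lesssim\alpha^2$ and $\|E\|\lesssim\alpha$.

We have $\alpha\|x\|^2\le\|(A+E)x^\dagger-y\|^2+\alpha\|x^\dagger\|^2$ and $\|Ax\|\ge\|y\|-\|d\|$, so $\|x\|\asymp1$. Then $\alpha w=d-Ex$ and (3.2) give $\|w\|\asymp1$.

*Step 3: an exact expansion.* Put $\Delta x=x-\bar x$, $\Delta w=w-\bar w$ and $\Delta e=\Delta x-A^*\Delta w$. Consider the quadratic function
$$(x,w)\mapsto\|x-A^*w\|^2-\bar\varepsilon^2\|w\|^2+\lambda\big(\|x\|^2+\alpha\|w\|^2-\langle y,w\rangle\big).$$
It vanishes at $(\bar x,\bar w)$, and its last bracket vanishes at our pair $(x,w)$ by (3.2). Expanding it around $(\bar x,\bar w)$ gives
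$$\begin{aligned}\|e\|^2-\bar\varepsilon^2\|w\|^2={}&\langle\lambda\bar x+2\mu_0\zeta,\Delta x\rangle+\langle2(\mu-\mu_0)\bar w-\lambda\bar d,\Delta w\rangle\\&+\|\Delta e\|^2+\mu\|\Delta w\|^2+\lambda\|\Delta x\|^2 .\end{aligned}$$

Insert this into (II.3), using $N(E)\ge\|e\|/\|w\|$ and $d=\bar d-A\Delta x$. With
$$S^2=\|A\Delta x\|^2+\alpha^2\|\Delta e\|^2+\alpha^4\|\Delta w\|^2$$
we obtain
$$\begin{aligned}S^2\lesssim{}&\delta^2+\Big|\frac{\beta\lambda}{\|w\|^2}\langle\bar x,\Delta x\rangle-2\langle\bar d,A\Delta x\rangle\Big|\\&+\alpha^4|\langle\zeta,\Delta x\rangle|+\alpha^5|\langle\bar w,\Delta w\rangle|+\alpha^6\|\Delta w\| .\end{aligned}$$

By (II.2) and $\langle\bar w,\Delta w\rangle=\langle\zeta,\Delta x-\Delta e\rangle$, the last three terms are $O(\delta S)$. The choice of $k$ gives
$$\beta\lambda/\|w\|^2=2k+O(\alpha^4+\alpha^3\|\Delta w\|).$$
So by (II.1) the leading parts of the second term cancel, and that term is
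$$O\big((\delta+\alpha^3\|\Delta w\|)\,\|A\Delta x\|\big)=O(\delta S+\alpha S^2).$$
Thus $S^2\lesssim\delta^2+\delta S+\alpha S^2$, which implies $S\lesssim\delta$ for small $\delta$.

Finally,
$$\|\Delta x\|^2=\langle A\Delta x,\Delta w\rangle+\langle\Delta x,\Delta e\rangle\lesssim(\delta/\alpha)^2+(\delta/\alpha)\|\Delta x\| .$$
Hence $\|\Delta x\|\lesssim\delta/\alpha\asymp\alpha^\nu$, and (II.1) completes the proof. $\square$

### Proof of Proposition 4.1

By Appendix I it suffices to prove (I.1) for an irreducible $E$. Write
$$\sigma=\sigma_n,\qquad t=\sigma^2\min\{1,\alpha+\sigma^2/\alpha\},\qquad b=\|d\|,\qquad w^\dagger=Az .$$
For the vectors of Section 3 and for $x^\dagger$, the subscript $n$ denotes the coefficient along $u_n$ or $v_n$. Implicit constants depend only on $A$ and $x^\dagger$, and we enlarge $n_0$ finitely many times. We have $\sigma^3\le t\le\sigma^2$ and $\delta\le\sigma t$.

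We may assume $\|x-x^\dagger\|\le c_0\delta/\sigma$, where $c_0\le1$ is fixed in Step 3. Then
$$\|x\|\asymp1,\qquad b\le(c_0\|A\|+\sigma)t,\qquad |x_n|\lesssim t,\qquad |d_n|\lesssim\sigma t. \tag{II.4}$$
We shall prove
$$|d_n|\lesssim\sigma b. \tag{II.5}$$
Since $\delta=d_n+\sigma(x_n-x_n^\dagger)$ and $b\le\|A\|\|x-x^\dagger\|+\delta$, this gives $\delta\lesssim\sigma\|x-x^\dagger\|+\sigma\delta$. For large $n$, (I.1) follows.

*Step 1: a priori bounds.* From (3.2) we get $\|w\|\gtrsim1$ and $\alpha\|w\|\lesssim1$, so $\alpha\lesssim1$.

We have $y=Ax'$, where $x'=A^*w'$ and $w'=w^\dagger+\delta\sigma^{-2}v_n$. Both $\|x'\|$ and $\|w'\|$ are $\asymp1$. Fix $\alpha_0>0$, independent of $n$ and $\delta$, with $4\alpha_0\|w'\|^2\le\|x'\|^2$.

Suppose $\alpha\le\alpha_0$. Then $\theta=1+\alpha\theta^2\|w'\|^2/\|x'\|^2$ has a root $\theta\in[1,2]$. For
$$E'=-\alpha\theta\,w'{x'}^*/\|x'\|^2,$$
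the pair $(x',\theta w')$ solves (3.1). Thus $F(A+E')=0$ and $\|E'\|\lesssim\alpha$. If $\|E\|>\|E'\|$, then $E'=UEV$ for contractions $U,V$ of rank one. Irreducibility then gives $b=0$, and (II.5) holds. We may therefore assume
$$\|E\|\lesssim\alpha\qquad\text{if }\alpha\le\alpha_0. \tag{II.6}$$
Irreducibility with $U=0$ gives $b\le\|\alpha(AA^*+\alpha I)^{-1}AA^*w'\|\lesssim\alpha$. From $\alpha w=d-Ex$ and $e=E^*w$ we conclude
$$\|w\|\asymp1,\qquad \|e\|\lesssim\alpha,\qquad \sigma|w_n|=|x_n-e_n|\lesssim t+\alpha. \tag{II.7}$$
For $\alpha>\alpha_0$, (II.7) follows directly from $\alpha\|w\|\lesssim1$ and $e=x-A^*w$.

In both cases
$$\|Ap\|^2\lesssim\|s\|^2+\alpha\|p\|^2=\langle d,Ap\rangle .$$
Here we use (3.3) and (II.6) for $\alpha\le\alpha_0$, and the boundedness of $A$ otherwise. Therefore
$$\|Ap\|+\|s\|+\sqrt\alpha\,\|p\|+|\tau|+|m|\lesssim b. \tag{II.8}$$
From now on let $a=v_n-w_nw/\|w\|^2$, so that $a\perp w$.

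*Step 2: the case $\alpha\le\sigma^2$.* For large $n$ we have $\alpha\le\alpha_0$. By (II.6) and (II.8), the $n$-th coefficients of (3.3) give
$$\sigma d_n=\sigma s_n+\alpha p_n+O(\sigma^2b),\qquad \sigma p_n=s_n+O(\sigma b).$$
By (II.7) we have $|w_n|\lesssim\sigma$, so $\langle d,a\rangle=d_n+O(\sigma b)$ and $\langle s,a\rangle=s_n+O(\sigma b)$. Hence
$$\langle d,a\rangle-(1+\alpha/\sigma^2)\langle s,a\rangle=O(\sigma b).$$
By Lemma 3.2(i), the product of the two inner products is nonpositive. Each of them is therefore $O(\sigma b)$, which proves (II.5).

*Step 3: the case $\alpha>\sigma^2$.* By (II.4) and (II.7), we can fix $c_0$ and enlarge $n_0$ so that $b\le\alpha\|w\|/2$. Then $-\gamma\asymp\alpha$. Put
$$\eta=bt/\alpha,\qquad \xi=bt/\sigma .$$
The same two estimates give
$$b^2/\alpha\lesssim\eta\le b,\qquad \eta(\sigma+|w_n|)\lesssim\xi\le\sigma b,\qquad (b/\alpha)|\langle d,a\rangle|\lesssim\xi. \tag{II.9}$$

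Lemma 3.2(i) and (II.8) give $|\langle s,a\rangle|\lesssim(b/\alpha)|\langle d,a\rangle|\lesssim\xi$. Pairing (3.5) with $a$ then gives $|\langle Ap,a\rangle|\lesssim\xi$. Written out, these two bounds are
$$\|w\|^2s_n=\tau w_n+O(\xi),\qquad \|w\|^2\sigma p_n=mw_n+O(\xi). \tag{II.10}$$

Next pair (3.5) with $w^\dagger$. Since $\langle Ap,w^\dagger\rangle=\langle p,x^\dagger\rangle=\tau+O(bt/\sqrt\alpha)$, we get
$$\|w\|^2\tau=m\langle w,w^\dagger\rangle+O(\eta),\qquad\text{and so}\qquad|\tau|\lesssim|m|+\eta. \tag{II.11}$$

Apply Lemma 3.2(ii) to $u_n-x_nx/\|x\|^2$. It provides $\kappa\ge0$ with
$$p_n=-\kappa\sigma w_n+O(\kappa t+bt),\qquad 0\le\gamma^2\kappa\le\tau(\|x\|^2+\gamma)+O(\eta). \tag{II.12}$$
In particular,
$$\alpha^2\kappa\lesssim|m|+\eta\lesssim b. \tag{II.13}$$
Eliminating $p_n$ from (II.10) and (II.12) gives
$$\big|m+\kappa\sigma^2\|w\|^2\big|\,|w_n|\lesssim\kappa\sigma t+\xi. \tag{II.14}$$

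*Step 4: there is no cancellation in (II.14).* We claim that
$$|m|+\kappa\sigma^2\lesssim\big|m+\kappa\sigma^2\|w\|^2\big|+\eta. \tag{II.15}$$
By (II.13) there is a constant $L$ such that $\alpha\ge L\sigma$ implies $\kappa\sigma^2\|w\|^2\le(|m|+\eta)/2$. This proves (II.15) for such $\alpha$.

If $\alpha<L\sigma$ and $n$ is large, then $\|x\|^2+\gamma\gtrsim1$, so (II.12) gives $\tau\ge-C\eta$. Furthermore,
$$\langle w,w^\dagger\rangle=\langle x-e,z\rangle=\|w^\dagger\|^2+O(t+\alpha)\gtrsim1 .$$
Now (II.11) gives $m\ge-C'\eta$. Since $\kappa\ge0$, (II.15) follows again.

*Step 5: conclusion for $\alpha>\sigma^2$.* By (II.9), (II.14) and (II.15), there is a constant $C_1$ with
$$(|m|+\kappa\sigma^2)|w_n|\le C_1(\kappa\sigma t+\xi).$$
If $|w_n|\le C_1t/\sigma$, then $|mw_n|\lesssim\xi$ by (II.8). Otherwise the term containing $\kappa$ on the left dominates the one on the right, and again $|mw_n|\lesssim\xi$. Together with (II.9), this gives
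$$(|m|+\eta)|w_n|\lesssim\xi .$$

Now (II.10) and (II.11) yield
$$|\tau w_n|+|s_n|\lesssim\xi,\qquad \sigma^2|p_n|\lesssim\sigma\xi=bt,$$
while (II.12) and (II.13) yield $\alpha^2|p_n|\lesssim bt$. Adding the two bounds for $p_n$ and using the definition of $t$, we obtain
$$\alpha|p_n|\lesssim\frac{\alpha\,bt}{\sigma^2+\alpha^2}\le\sigma^2b .$$
The $n$-th coefficient of (3.4) finally gives
$$\sigma|d_n|\lesssim\sigma|s_n|+\alpha|p_n|+\alpha\sigma|\tau w_n|+b^2t\lesssim\sigma^2b .$$
This is (II.5). $\square$

### Proof of Theorem 4.2

If (4.2) holds, apply Proposition 4.1 with $\delta=\sigma_n^4$ for all large $n$. Every bounded minimizing sequence then has error at least $c\,\sigma_n^3=c\,\delta^{3/4}$. This proves (a), and it proves (b) under (4.2).

Suppose now that (4.2) fails. Let $P_n$ and $Q_n$ be the orthogonal projections onto $\{u_1,\dots,u_{n-1}\}^\perp$ and $\{v_1,\dots,v_{n-1}\}^\perp$. If $\|P_nx^\dagger\|\le\sigma_n^3$ held for all large $n$, then $x^\dagger\perp\mathcal N(A)$, and for all large $i$
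$$\sum_{2^{-i-1}<\sigma_n\le2^{-i}}\sigma_n^{-4}\langle x^\dagger,u_n\rangle^2\le 2^{4i+4}\,2^{-6i} .$$
Summing over $i$ would give (4.2). Hence $\|P_nx^\dagger\|>\sigma_n^3$ for infinitely many $n$.

For these $n$ take
$$y=A(I-P_n)x^\dagger,\qquad \delta=\sigma_n\|P_nx^\dagger\| .$$
Then $\|y-Ax^\dagger\|\le\delta$, $\delta\to0$, and $\|P_nx^\dagger\|\ge\delta^{3/4}$.

The reflections $U=I-2Q_n$ and $V=I-2P_n$ satisfy $UAV=A$ and $Uy=y$. Thus $x(A+UEV)=Vx(A+E)$, and the involution $E\mapsto UEV$ preserves both terms of (1.1). The midpoint of $x(A+E)$ and $Vx(A+E)$ lies in the kernel of $P_n$. One of these two points therefore has distance at least $\|P_nx^\dagger\|$ from $x^\dagger$. Selecting the corresponding operator, for a minimizer or for each term of a bounded minimizing sequence, proves (b). $\square$

### Proof of Corollary 4.1

Put
$$\sigma_*=\max\Big\{\delta^{1/3},\ \min\{(\delta/\alpha)^{1/3},(\alpha\delta)^{1/5}\}\Big\}.$$
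For $\delta\le1$ we have $\sigma_*\le\delta^{1/4}$, uniformly in $\alpha$. So for small $\delta$, the assumption on the singular values provides $n\ge n_0$ with $\sigma_*\le\sigma_n\lesssim\sigma_*$.

This $n$ satisfies $\delta\le\sigma_n^3$, and also $\delta\le\alpha\sigma_n^3$ or $\delta\le\sigma_n^5/\alpha$. Proposition 4.1 gives $\operatorname{err}(E^\ell)\gtrsim\delta/\sigma_*$, which is the stated bound. For $\alpha=r\delta^{1/4}$, the maximum in that bound equals $\delta^{3/4}\max\{r^{1/3},r^{-1/5}\}$. This proves the last assertion. $\square$
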